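\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\allowdisplaybreaks[1]

\begin{document}

\title{Nearly Optimal Lower Bounds for\\ Polynomial Models of Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Validated methods for differential inclusions store reachable sets as unions of polynomial images of boxes. For every $n\ge5$ and $\delta>0$ we construct a polynomial system in $\R^n$, with one bounded additive input and a segment of initial states, for which this representation is nearly as expensive as a grid when the number of parameters is bounded. If a union of $N$ images of $[-1,1]^p$ under polynomials of degree $d$ lies within Hausdorff distance $\epsilon$ of the time-one reachable set, then $N(d+1)^p\ge c\,\epsilon^{-(n-4-\delta)}$, whereas a grid needs $O(\epsilon^{-n})$ boxes. The boundary of the same reachable set has lower box dimension at least $n-\delta$. The degree of the system depends on $n$ and $\delta$. We obtain the exponent $n-6-\delta$ for interval noise in every equation, and $n-5-\delta$ for two inputs and a single initial point. For generic single-input systems in high dimension, over short times, the exponent is at least of order $\log n$.
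\end{abstract}

\section{Introduction}

This paper gives lower bounds on the size of accurate descriptions of reachable sets of input-affine differential inclusions,
\begin{equation}\label{sys}
 \dot x(t)=f(x(t))+\sum_{i}g_i(x(t))\,v_i(t),\qquad |v_i(t)|\le1,\qquad x(0)\in X_0\subset\R^n .
\end{equation}
The inputs $v_i$ are measurable, and the \emph{reachable set} $R(X_0,T)$ consists of the values $x(T)$ of all solutions. We ask how much data is needed to describe one fixed reachable set to accuracy $\epsilon$, as $\epsilon\to0$.

A uniform grid does this with $O(\epsilon^{-n})$ boxes; see \cite{BR,RW} for grid methods. For an analytic system without inputs one can do far better. If $X_0$ is a box, a single Taylor model \cite{MB} with $n$ parameters and degree $O(\log(1/\epsilon))$ suffices. Higher-order methods for differential inclusions try to carry this advantage over to systems with inputs.

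Gonzalez \v{Z}ivanovi\'c and Collins \cite{GC} replace the inputs on each time step by finitely parametrised functions, and propagate the reachable set as a polynomial image of a box. The method is developed further in \cite{GCG}, and polynomial zonotopes \cite{Al} are a related representation. Every step introduces new parameters, so the algorithm of \cite{GC} repeatedly removes parameters and splits the set into pieces. Its authors regard the control of this growth as no less important than the local error, and they leave the trade-off between accuracy and efficiency open.

We show that, in the worst case, no way of removing parameters and splitting can keep the description small. Suppose that the output consists of $N$ pieces, each with $p$ parameters, degree $d$ and an arbitrary convex remainder, and that its Hausdorff error is at most $\epsilon$. For each $n\ge5$ and $\delta>0$ we construct a polynomial system $\dot x=f(x)+e_1v$, with a scalar input and a segment $X_0$, for which necessarily
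\begin{equation}\label{main}
 N\,(d+1)^p\ \ge\ c\,\epsilon^{-(n-4-\delta)}
\end{equation}
at time $T=1$ (Theorem~\ref{pieces} and Corollary~\ref{cor}). With boundedly many parameters, a method of any order therefore saves at most a factor $O(\epsilon^{-4-\delta})$ over a grid. The bound is unconditional, and it does not depend on how the approximation is computed.

The same reachable set $R$ has a boundary of lower box dimension at least $n-\delta$, and inflating $R$ by $\epsilon$ adds volume at least $c\,\epsilon^{\delta}$ (Theorem~\ref{volume}). Thus the trivial bound $n$ on the box dimension of the boundary cannot be lowered for polynomial systems with $n\ge5$. Tracking only the boundary cells of a grid, as in \cite{Ri}, saves at most a factor $O(\epsilon^{-\delta})$ in this example.

We prove three variants.
\begin{itemize}
\item For $n\ge7$ and interval noise in every equation, again with a segment of initial states, \eqref{main} holds with exponent $n-6-\delta$.
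\item For $n\ge6$, two inputs and a single initial point, \eqref{main} holds with exponent $n-5-\delta$, and the volume estimate also holds.
\item For generic smooth single-input systems in high dimension, started at a point and run for a short time, \eqref{main} holds with an exponent of order $\log n$.
\end{itemize}

The polynomial examples have large degree, depending on $n$ and $\delta$. Also, \eqref{main} gives no information once $p$ is much larger than $n\log(1/\epsilon)$. In particular, it does not bound the number of nonzero terms in a sparse model with many parameters.

Several earlier results limit what can be expected of reachable sets. Veliov \cite{Ve} studied the best possible rate of approximation by discrete-time systems, which concerns the number of time steps and not the storage of the set. Reachable sets of analytic systems need not be subanalytic \cite{LS}, chattering extremals occur generically in high dimension \cite{Ku2}, and the number of arcs needed to reach a point can be unbounded already in step three \cite{St}. These results are qualitative. In the other direction, perimeter estimates hold when the inputs are suitably nondegenerate \cite{CC}.

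The closest quantitative result that we know is due to Liu, Tabbara, Sibai and Mallada \cite{LT}. They prove that sampling trajectories can require of order $\epsilon^{-n}$ samples. Their bound is minimax over a class of instances, and it does not cover algorithms that use the equations. We know of no earlier bound like \eqref{main} for a fixed polynomial system, and of no earlier example of such a system whose reachable set has a boundary of box dimension above $n-1$.

In our construction the input steers a double integrator along a network of parabolas of size $\mu$. One state variable measures departure from the network. The other variables count passages along its edges, and store the counts as digits in a base of order $1/\mu$. A network of degree $O(D)$ has of order $D^2$ edges. Hence the number of digits can be made much larger than the power of $\mu$ that is lost in making the equations polynomial, and this is the source of the nearly optimal exponent.

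Some ingredients are classical. Counting connected components to obtain lower bounds goes back to \cite{Mi,BO}. Polynomials that are flat at prescribed points are used to produce digit expansions in Kupka's counterexample to Sard's theorem in Hilbert space \cite{Ku1}. Replacing a state constraint by an integral penalty is standard. For generic systems we use the chronological expansion of \cite{AG}, and the passage from a nilpotent model to generic systems is in the spirit of \cite{Ku2}.

Section~\ref{Prel} reduces the problem to counting components. In Section~\ref{Con} we define the system and derive the basic error estimate. The lower bounds are proved in Section~\ref{Low} and the three variants in Section~\ref{Gen}. Section~\ref{Disc} lists some remaining questions.

\section{Preliminaries}\label{Prel}

We use the supremum norm, with unit ball $\B$. A set $\widehat R$ is an \emph{$\epsilon$-approximation} of a compact set $R\subset\R^n$ if $R\subset\widehat R+\epsilon\B$ and $\widehat R\subset R+\epsilon\B$. This includes over-approximations with error at most $\epsilon$.

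\begin{definition}
Let $N,d\ge1$ and $p\ge0$. A \emph{model of size} $(N,p,d)$ is a set
\[
 \bigcup_{j=1}^N\bigl(P_j([-1,1]^p)+E_j\bigr),
\]
where each $P_j:\R^p\to\R^n$ is a polynomial map of total degree at most $d$, and each $E_j$ is nonempty, compact and convex.
\end{definition}

The polynomial models of \cite{GC} are the case in which the $E_j$ are boxes. Taking $p=0$ gives unions of boxes, ellipsoids, zonotopes or other convex sets.

\begin{definition}
We write $\beta(R,\epsilon)$ for the largest integer $M$ with the following property. There is a closed half-space $\mathcal H$ such that $\widehat R\cap\mathcal H$ has at least $M$ connected components for every $\epsilon$-approximation $\widehat R$ of $R$.
\end{definition}

Covering $R$ by grid boxes shows that $\beta(R,\epsilon)=O(\epsilon^{-n})$.

\begin{lemma}\label{count}
If a model of size $(N,p,d)$ is an $\epsilon$-approximation of $R$, then $N(d+1)^p\ge\beta(R,\epsilon)$.
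\end{lemma}

\begin{proof}
It suffices to show that one piece $P([-1,1]^p)+E$ meets a half-space $\{\ell\le\tau\}$, with $\ell$ linear, in at most $(d+1)^p$ components. Let $e_*$ minimise $\ell$ on $E$. A point $P(\xi)+e$ of the intersection is joined to $P(\xi)+e_*$ by a segment inside the intersection. So it is enough to count the components of
\[
 \Sigma=\{\xi\in[-1,1]^p \mid \varphi(\xi)\le\tau\},\qquad \varphi=\ell\circ P+\ell(e_*).
\]

The set $\Sigma$ is compact and semialgebraic, so it has finitely many components. Choose disjoint compact neighbourhoods of them in the cube. On the relative boundaries of these neighbourhoods we have $\varphi>\tau$. After a small linear perturbation of $\varphi$, each neighbourhood therefore contains a local minimum of $\varphi$ on the cube. This point is critical for the restriction of $\varphi$ to the open face containing it.

By Sard's theorem, the perturbation can be chosen so that all critical points on all faces are nondegenerate. By B\'ezout's theorem, a face of dimension $j$ then contains at most $(d-1)^j$ of them. The total is at most $\sum_j\binom pj2^{p-j}(d-1)^j=(d+1)^p$.
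\end{proof}

\begin{lemma}\label{label}
Let $\ell$ be a nonconstant affine function with Lipschitz constant at most $\lambda$, and let $\tau\in\R$. Suppose that every point of $R\cap\{\ell\le\tau+\lambda\epsilon\}$ is given a label. If
\begin{itemize}
\item points at distance at most $3\epsilon$ have the same label, and
\item at least $M$ labels occur on $R\cap\{\ell\le\tau-\lambda\epsilon\}$,
\end{itemize}
then $\beta(R,\epsilon)\ge M$.
\end{lemma}

\begin{proof}
Let $\widehat R$ be an $\epsilon$-approximation of $R$. Each point of $\widehat R\cap\{\ell\le\tau\}$ is within $\epsilon$ of a labelled point of $R$, and we give it that label. By the first hypothesis, this defines a locally constant function. By the second, it takes at least $M$ values.
\end{proof}

\section{The Construction}\label{Con}

\subsection{The system}

Fix integers $k\ge1$, $K\ge10$, $D\ge2$ and $L\ge1$ with $kL\le D(D-1)/2$. Set
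\[
 \Delta=(D+1)(K+1)-1,\quad \alpha=4\Delta,\quad \kappa=8D+10,\quad B=4(D+1),\quad \gamma=\frac1{8B}.
\]
Note that $\alpha\ge44D+40>2\kappa$. Positive constants $c$ and $C$ may depend on these integers and may change from line to line.

Let $\Gamma=\{0,1,\dots,D\}$ and $q(x)=\prod_{j\in\Gamma}(x-j)$. For $1\le a\le D$, Hermite interpolation gives polynomials $F_a$ and $H_a$ of degree at most $\Delta$, whose derivatives of orders $1,\dots,K$ vanish on $\Gamma$, and such that for $j\in\Gamma$
\[
 F_a(j)=\begin{cases}1,&j=a,\\0,&j\ne a,\end{cases}\qquad\qquad
 H_a(j)=\begin{cases}1,&j\ge a,\\0,&j<a.\end{cases}
\]
To each pair $(i,l)$ with $1\le i\le k$ and $1\le l\le L$, assign a different pair of integers $(a_{il},b_{il})$ with $1\le a_{il}<b_{il}\le D$.

The state variables are $y=(y_1,y_2)$, $\mu$, $z$ and $\vartheta\in\R^k$. Put $u=y_2-y_1^2/2$ and $w=y_2+y_1^2/2$, and define
\begin{align*}
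 \Pi(\mu,y)&=\prod_{j\in\Gamma}(u-j\mu^2)^2(w-j\mu^2)^2,\\
 \phi_i(\mu,y)&=y_1\sum_{l=1}^L(\gamma\mu)^l\,\mu^{\alpha-2}\,F_{a_{il}}(u/\mu^2)\,H'_{b_{il}}(w/\mu^2).
\end{align*}
Since $\alpha-2=2\Delta+2(\Delta-1)$, each $\phi_i$ is a polynomial in $\mu$, $y_1$, $u$ and $w$. It is divisible by $u^{K+1}$, because every $F_a$ vanishes to that order at $0$. Consider the system
\begin{equation}\label{model}
 \dot y_1=v,\quad \dot y_2=y_1,\quad \dot\mu=0,\quad \dot z=\Pi(\mu,y)+2y_1y_2,\quad \dot\vartheta=\phi(\mu,y)(1+v),
\end{equation}
with $|v|\le1$. The initial set $X_0$ is the segment on which $0\le\mu\le1$ and all other variables vanish. We have
\begin{equation}\label{pen}
 z(T)=Q(T)+y_2(T)^2\ge0,\qquad\text{where}\quad Q(T)=\int_0^T\Pi\,dt .
\end{equation}

To make the input additive, replace $\vartheta$ by
\[
 \theta=\vartheta-\Psi(\mu,y),\qquad \Psi(\mu,y)=\int_0^{y_1}\phi(\mu,\xi,y_2)\,d\xi .
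\]
Then $\dot\theta=\phi-y_1\,\partial\Psi/\partial y_2$. In the coordinates $x=(y_1,y_2,\mu,z,\theta)\in\R^{k+4}$ the system has the form
\begin{equation}\label{add}
 \dot x=f(x)+e_1v,\qquad |v|\le1,
\end{equation}
where $f$ is a polynomial with rational coefficients, and $X_0$ is unchanged. The system is triangular, so its solutions exist for all times. We write $R$ for the compact set $R(X_0,1)$ of \eqref{add}, and regard $\vartheta=\theta+\Psi$ as a polynomial function of $x$.

For $\mu>0$ we use the scaled variables
\[
 s=t/\mu,\quad S=T/\mu,\quad Y_1=y_1/\mu,\quad Y_2=y_2/\mu^2,\quad U=u/\mu^2,\quad W=w/\mu^2 .
\]
Differentiation with respect to $s$ gives
\begin{equation}\label{scaled}
 Y_1'=v,\quad Y_2'=Y_1,\quad U'=Y_1(1-v),\quad W'=Y_1(1+v),
\end{equation}
and $W-U=Y_1^2$. For a real $k\times L$ array $m$, define $\Theta_\mu(m)\in\R^k$ by
\[
 \Theta_\mu(m)_i=\mu^\alpha\sum_{l=1}^L(\gamma\mu)^l\,m_{il}.
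\]
With this notation,
\begin{gather}
 Q(T)=\mu^{\kappa-1}\int_0^Sq(U)^2q(W)^2\,ds,\label{Qs}\\
 \vartheta(T)=\Theta_\mu(\mathcal I),\qquad \mathcal I_{il}=\int_0^SF_{a_{il}}(U)\,dH_{b_{il}}(W).\label{Is}
\end{gather}

Let $\M_\mu$ be the set of integer arrays whose entries have absolute value at most $B/\mu$. If $0<\mu\le1$ and $m\ne m'$ belong to $\M_\mu$, then
\begin{equation}\label{sep}
 \|\Theta_\mu(m)-\Theta_\mu(m')\|\ \ge\ \sigma(\mu):=\tfrac12\gamma^L\mu^{\alpha+L}.
\end{equation}
Indeed, take the first position at which some row differs. The later positions cancel at most the fraction $\sum_{j\ge1}(2B/\mu)(\gamma\mu)^j\le\frac12$ of its contribution.

\subsection{Exact inputs}

\begin{lemma}\label{exact}
Let $0<\mu\le1$, and let $m$ be an integer array with entries in $[0,M]$. There is an input of duration at most $6DkLM\mu$ which takes $y$ from $0$ to $0$, keeps $\Pi=0$, and increases $\vartheta$ by $\Theta_\mu(m)$. If it is followed by $v\equiv0$ or by $v\equiv1$, then $u$, $\Pi$ and $\dot\vartheta$ remain zero.
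\end{lemma}

\begin{proof}
Fix $1\le a<b\le D$. Apply the inputs $+1,-1,+1,-1,+1$ in turn, so that $Y_1$ passes through the values
\[
 0,\quad\sqrt{b-1},\quad\sqrt{b-1-a},\quad\sqrt{b-a},\quad-\sqrt b,\quad0 .
\]
This takes scaled time at most $4\sqrt D+2\le6D$. By \eqref{scaled}, $U$ is constant when $v=1$ and $W$ is constant when $v=-1$. So at the ends of the five arcs, $(U,W)$ equals
\[
 (0,b-1),\quad(a,b-1),\quad(a,b),\quad(0,b),\quad(0,0).
\]
At every time $U$ or $W$ lies in $\Gamma$, and hence $\Pi=0$.

Now consider $\int F_{a'}(U)\,dH_{b'}(W)$. The second and fourth arcs contribute nothing, since $W$ is constant there. The first and fifth contribute nothing, since $F_{a'}(0)=0$. The third contributes $F_{a'}(a)(H_{b'}(b)-H_{b'}(b-1))$, which is $1$ if $(a',b')=(a,b)$ and $0$ otherwise.

For each $(i,l)$, run the loop for $(a_{il},b_{il})$ exactly $m_{il}$ times. The last assertion holds because $\dot u=y_1(1-v)$, and $u$ divides both $\Pi$ and $\phi$.
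\end{proof}

We call these the \emph{exact inputs}. Let $\M_\mu^+\subset\M_\mu$ consist of the integer arrays with entries in $[0,1/(24DkL\mu)]$. Their exact inputs last at most $1/4$, and
\begin{equation}\label{many}
 \#\M_\mu^+\ \ge\ c\,\mu^{-kL}.
\end{equation}

\subsection{Error derivation}

For an arbitrary input, a small value of $Q$ forces $\vartheta$ to lie very close to one of the points $\Theta_\mu(m)$.

\begin{theorem}\label{rigid}
There are constants $0<c_1<1/4$ and $C_1$ with the following property. For any input, any $0<\mu\le1$ and any $0<T\le1$, if
\begin{itemize}
\item $0<\zeta\le c_1\mu^\kappa$,
\item $Q(T)\le\zeta$, and
\item $u(T)<\mu^2/2$,
\end{itemize}
then there is $m\in\M_\mu$ such that
\begin{equation}\label{err}
 \|\vartheta(T)-\Theta_\mu(m)\|\le C_1\,(\mu^{-\kappa}\zeta)^{K/5}.
\end{equation}
Moreover, the last two hypotheses follow from the first one if $z(T)\le\zeta$.
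\end{theorem}

\begin{proof}
The last sentence follows from \eqref{pen}, since $u(T)\le y_2(T)\le\sqrt\zeta<\mu^2/2$.

Take $c_1=2^{-4D-16}$, and put $\eta=(2^{4D+6}\mu^{-\kappa}\zeta)^{1/5}\le1/4$. As $S\le1/\mu$, equation \eqref{scaled} gives
\begin{equation}\label{crude}
 |U|,|W|\le\mu^{-2},\qquad |U'|,|W'|\le2/\mu .
\end{equation}

\emph{Step 1: the solution stays near the network.} We claim that
\begin{equation}\label{near}
 \min\{\dist(U(s),\Gamma),\dist(W(s),\Gamma)\}\le\eta\qquad\text{for all }s\in[0,S].
\end{equation}
Suppose that both distances exceed $\eta$ at $s_0$. Since $W(0)=0$, we have $s_0>\eta\mu/2$. By \eqref{crude}, both distances exceed $\eta/2$ on $[s_0-\eta\mu/4,s_0]$. Also $|q(x)|\ge2^{-D}\dist(x,\Gamma)$ for every real $x$. So \eqref{Qs} gives
\[
 Q(T)>\mu^{\kappa-1}\,2^{-4D}(\eta/2)^4\,\eta\mu/4=\zeta,
\]
which is a contradiction.

\emph{Step 2: reduction to boundary terms.} Fix $(i,l)$, and write $F=F_{a_{il}}$ and $H=H_{b_{il}}$. If $j\in\Gamma$ and $|x-j|\le\eta$, then
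\begin{equation}\label{flat}
 |F(x)-F(j)|+|H(x)-H(j)|+|H'(x)|\le C\eta^K .
\end{equation}
Let $O=\{s\in[0,S]\mid\dist(W(s),\Gamma)>\eta\}$. This set is relatively open and does not contain $0$. By \eqref{near} and continuity, on each component $I$ of $O$ the function $U$ stays within $\eta$ of a single point $j_I\in\Gamma$.

Outside $O$ we have $|H'(W)|\le C\eta^K$ and $|F(U)|\le C\mu^{-2\Delta}$. On a component $I$ we have $|F(U)-F(j_I)|\le C\eta^K$ and $|H'(W)|\le C\mu^{-2\Delta}$. Since $\int_0^S|W'|\,ds\le2\mu^{-2}$, we obtain
\begin{equation}\label{bdry}
 \Bigl|\,\mathcal I_{il}-\sum_IF(j_I)\,[H(W)]_I\Bigr|\le C\eta^K\mu^{-2\Delta-2},
\end{equation}
where $[H(W)]_I$ is the increment of $H(W)$ over $I$.

\emph{Step 3: the sum is close to an integer.} If $S\in I$, then $U(S)<1/2$ forces $j_I=0$, so $F(j_I)=0$. For any other component, $\dist(W,\Gamma)=\eta$ at both endpoints. If the two endpoint values of $W$ agree, then $[H(W)]_I=0$. Otherwise they are $j-1+\eta$ and $j-\eta$, in some order, for some $1\le j\le D$. In this case we call $I$ a crossing.

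On a crossing, $W\le D$ and $U\ge-\eta$, so $|W'|\le2\sqrt{W-U}\le2\sqrt{D+1}$. The function $W$ changes by at least $1/2$, and hence $I$ has length at least $1/B$. There are therefore at most $B/\mu$ crossings. By \eqref{flat}, each contributes $-1$, $0$ or $1$ to the sum in \eqref{bdry}, up to an error $C\eta^K$.

It follows that there is an integer $m_{il}$ with
\[
 |m_{il}|\le B/\mu,\qquad |\mathcal I_{il}-m_{il}|\le C\eta^K\mu^{-2\Delta-2}\le C\eta^K\mu^{-\alpha}.
\]
Now \eqref{Is} gives $\|\vartheta(T)-\Theta_\mu(m)\|\le C\eta^K$, which is \eqref{err}.
\end{proof}

\section{Lower Bounds for Single-Input Systems}\label{Low}

Given $k$ and $\delta>0$, we choose
\begin{equation}\label{choice}
 K=\max\{10,\lceil35/\delta\rceil\},\qquad L=\Bigl\lfloor\frac{D(D-1)}{2k}\Bigr\rfloor,
\end{equation}
and take $D$ large. The numbers $\alpha$ and $\kappa$ grow linearly in $D$, whereas $L$ grows quadratically.

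\subsection{The number of pieces and parameters}

\begin{lemma}\label{digits}
For every $A\ge1$ there is $0<c_0\le1$ such that the following holds for all small $\nu>0$. With $\zeta=c_0\nu^{\alpha+L}$, the points of
\[
 X_\nu=\{x\in R\mid\mu\ge\nu,\ z\le\zeta\}
\]
can be labelled by integer arrays so that points at distance at most $A\zeta$ have the same label. Moreover, for $\nu\le\mu\le1$ and $m\in\M^+_\mu$, the exact input for $m$ followed by $v\equiv0$ leads to a point with $z=0$ and label $m$.
\end{lemma}

\begin{proof}
Since $K\ge10$ and $\alpha>2\kappa$, for small $\nu$ we have
\begin{equation}\label{small}
 \zeta\le c_1\nu^\kappa,\qquad C_1(\nu^{-\kappa}\zeta)^{K/5}\le C_1\nu^{\alpha-2\kappa}\zeta\le\zeta .
\end{equation}
By Theorem~\ref{rigid}, we can label each $x\in X_\nu$ by an array $m\in\M_\mu$ such that $\|\vartheta-\Theta_\mu(m)\|\le\zeta$.

Let $x,x'\in X_\nu$ have labels $m,m'$, and suppose that $\|x-x'\|\le A\zeta$. We may assume that $\mu\le\mu'$, so that $m'\in\M_{\mu'}\subset\M_\mu$. The entries of $m'$ are at most $B/\mu'$ in absolute value, so the derivative of $\xi\mapsto\Theta_\xi(m')$ is bounded by $C$ on $[0,\mu']$. The function $\vartheta$ is Lipschitz on $R$. Hence
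\[
 \|\Theta_\mu(m)-\Theta_\mu(m')\|\le(2+CA)\zeta .
\]
For small $c_0$ the right-hand side is less than $\sigma(\nu)\le\sigma(\mu)$, and \eqref{sep} gives $m=m'$. The same argument with $x=x'$ shows that the label is unique. The last assertion then follows from Lemma~\ref{exact}.
\end{proof}

\begin{theorem}\label{pieces}
Let $n\ge5$ and $\delta>0$. If
\begin{itemize}
\item $k=n-4$,
\item $K$ and $L$ are given by \eqref{choice}, and
\item $D$ is sufficiently large in terms of $n$ and $\delta$,
\end{itemize}
then the reachable set $R\subset\R^n$ of the polynomial system \eqref{add} satisfies
\[
 \beta(R,\epsilon)\ \ge\ c\,\epsilon^{-(n-4-\delta)}
\]
for all sufficiently small $\epsilon>0$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{digits} with $A=1$. We apply Lemma~\ref{label} with
\[
 \ell(x)=z-\zeta\mu,\qquad\lambda=2,\qquad\tau=-2\zeta\nu,\qquad\epsilon=\zeta\nu/2 .
\]
On $R$ we have $z\ge0$ and $\mu\le1$. So the inequality $\ell\le\tau+\lambda\epsilon=-\zeta\nu$ implies $\mu\ge\nu$ and $z\le\zeta$, and all such points are labelled. For small $\nu$ we have $3\epsilon\le\zeta$, which gives the first hypothesis of Lemma~\ref{label}.

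The exact inputs with $\mu=3\nu$ lead to points where $\ell=-3\zeta\nu=\tau-\lambda\epsilon$. By \eqref{many}, these carry at least $c\,\nu^{-kL}$ labels. Every small $\epsilon$ has the form $\frac12c_0\nu^{\alpha+L+1}$, and therefore
\begin{equation}\label{expo}
 \beta(R,\epsilon)\ \ge\ c\,\epsilon^{-kL/(\alpha+L+1)}.
\end{equation}
The exponent tends to $k=n-4$ as $D\to\infty$.
\end{proof}

\begin{corollary}\label{cor}
Let $\widehat R$ be an $\epsilon$-approximation of the set $R$ of Theorem~\ref{pieces}, with $\epsilon$ small.
\begin{enumerate}
\item If $\widehat R$ is a model of size $(N,p,d)$, then \eqref{main} holds. In particular, a union of compact convex sets needs at least $c\,\epsilon^{-(n-4-\delta)}$ members.
\item For such a model, the number $N\binom{p+d}p$ of coefficients per coordinate in dense storage is at least $c\,\epsilon^{-(n-4-\delta)}/p!$.
\item If $\widehat R$ is the subset of a box defined by one polynomial inequality $\varphi\le0$ of degree $d\ge1$, then $d^{\,n}\ge c\,\epsilon^{-(n-4-\delta)}$.
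\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{count}, and the second from $\binom{p+d}p\ge(d+1)^p/p!$. For the third, we use the fact that a subset of $\R^n$ defined by non-strict polynomial inequalities whose degrees sum to $e$ has at most $(e+2)^n$ components \cite[Theorem~3]{Mi}. For the intersection of $\widehat R$ with a half-space, $e=d+2n+1$.
\end{proof}

For example, suppose that a method with step size $h$ has Hausdorff error $O(h^r)$, and keeps the degree and the number of parameters bounded. On this system it must split the set into at least $c\,h^{-r(n-4-\delta)}$ pieces. A method that never splits, and has Hausdorff error $\epsilon$, must satisfy
\[
 p\log(d+1)\ \ge\ (n-4-\delta)\log(1/\epsilon)-C .
\]

\begin{remark}
The vector field in \eqref{add} has degree at most $\alpha+L$, which is large. For $n=10$ and $K=10$, the exponent in \eqref{expo} is approximately $0.94$, $3.92$ and $5.70$ for $D=10^2$, $10^3$ and $10^4$. These are asymptotic worst-case results, and we have not tried to optimise the constants.
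\end{remark}

\subsection{Volume and the dimension of the boundary}

\begin{theorem}\label{volume}
Under the hypotheses of Theorem~\ref{pieces}, for all sufficiently small $\epsilon>0$,
\begin{equation}\label{volbd}
 \vol\bigl((R+\epsilon\B)\setminus R\bigr)\ \ge\ c\,\epsilon^{\delta}.
\end{equation}
Moreover, at least $c\,\epsilon^{-(n-\delta)}$ boxes of side $\epsilon$ are needed to cover $\partial R$. Thus $\partial R$ has lower box dimension at least $n-\delta$.
\end{theorem}

\begin{proof}
Define $\nu$ and $\zeta$ by
\[
 \sigma(\nu)=4\epsilon,\qquad C_1(\nu^{-\kappa}\zeta)^{K/5}=\epsilon/8 .
\]
Then $\epsilon=c\,\nu^{\alpha+L}$ and $\zeta=c\,\nu^\kappa\epsilon^{5/K}$, so $\zeta\le c_1\nu^\kappa$ for small $\epsilon$. We call $(y,\mu,z)$ a base point. Its fibre is the set of $\theta$ for which $(y,\mu,z,\theta)\in R$. By Theorem~\ref{rigid} and \eqref{sep}, if $\mu\ge\nu$ and $z\le\zeta$, then the fibre lies within $\epsilon/8$ of a $4\epsilon$-separated set.

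\emph{Step 1: a large set of base points.} Let $\mu\in[\nu,2\nu]$, and put $\rho=c_2\zeta^{1/4}$ with a small constant $c_2$. On the time interval $[7/8,1]$ we start from $y=0$ and $z=0$, and use an input with three parts.

First, for some $0\le\varrho\le\rho$, follow the loop
\[
 Y_1=\tfrac12\varrho\sin(s/\varrho),\qquad Y_2=\tfrac12\varrho^2\bigl(1-\cos(s/\varrho)\bigr),\qquad0\le s\le2\pi\varrho,
\]
which is empty if $\varrho=0$. Along it, $\int(UW)^2\,ds=c\varrho^9$ with $c>0$. Near $0$, the function $|q(x)|$ is comparable to $|x|$. By \eqref{Qs}, the increase of $z$ along the loop is comparable to $\mu^{\kappa-1}\varrho^9$. It depends continuously on $\varrho$, so it takes every value in $[0,c\mu^{\kappa-1}\rho^9]$.

Second, wait at $y=0$. Third, steer $Y$ so that at $t=1$ it equals a prescribed point of $[-\rho,\rho]\times[-\rho^2,\rho^2]$. By controllability of the double integrator and scaling, this can be done in scaled time at most $C\rho$, with $|Y_1|\le C\rho$ and $|Y_2|\le C\rho^2$ throughout. This part does not depend on $\varrho$.

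For small $\epsilon$ the three parts fit in $[7/8,1]$. The final value of $z$ is at most $C\rho^4$, which is at most $\zeta$ if $c_2$ is small. Thus, for each $\mu\in[\nu,2\nu]$ and each $y$ in a rectangle of area $4\mu^3\rho^3$, we obtain an interval of values of $z$ of length at least $c\mu^{\kappa-1}\rho^9$.

\emph{Step 2: the fibres.} Fix one of these base points. On $[0,7/8]$ use the exact input for any $m\in\M^+_\mu$, followed by $v\equiv0$. The equations do not involve $\theta$, so the fibre contains a translate of $\Theta_\mu(\M^+_\mu)$. This is a $4\epsilon$-separated set of at least $c\,\nu^{-kL}$ points.

The cubes of radius $\epsilon$ about these points are disjoint. Each of them meets the fibre only inside one cube of radius $\epsilon/8$. So the section of $(R+\epsilon\B)\setminus R$ over the base point has $k$-dimensional volume at least
\[
 c\,\nu^{-kL}\epsilon^k=c\,\nu^{k\alpha}.
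\]

\emph{Step 3: integration.} By Fubini's theorem,
\[
 \vol\bigl((R+\epsilon\B)\setminus R\bigr)\ \ge\ c\,\nu\cdot\nu^3\rho^3\cdot\nu^{\kappa-1}\rho^9\cdot\nu^{k\alpha}
 \ =\ c\,\epsilon^{15/K+(4\kappa+3+k\alpha)/(\alpha+L)} .
\]
We have $15/K\le\delta/2$, and the other term in the exponent tends to zero as $D\to\infty$. This proves \eqref{volbd}. The covering estimate follows from the inclusion $(R+\epsilon\B)\setminus R\subset\partial R+\epsilon\B$.
\end{proof}

\section{Improvements and Generalizations}\label{Gen}

In \eqref{add} the noise enters only one equation, the initial set is a segment, and the vector field is specially chosen. We now relax these three features, one at a time.

\subsection{Additive noise in every equation}

Systems with additive noise are one of the classes for which \cite{GC} obtains local error $O(h^3)$.

\begin{theorem}\label{noise}
For every $n\ge7$ and $\delta>0$, there are a polynomial vector field $f$ on $\R^n$ and a segment of initial states such that the time-one reachable set $R'$ of
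\[
 \dot x=f(x)+v,\qquad v\in[-1,1]^n,
\]
satisfies $\beta(R',\epsilon)\ge c\,\epsilon^{-(n-6-\delta)}$ for all sufficiently small $\epsilon>0$.
\end{theorem}

\begin{proof}
Let $k=n-6$, and choose $K$ and $L$ by \eqref{choice}. Write $f_z(\mu,y)$ and $f_i(\mu,y)$ for the right-hand sides of the equations for $z$ and $\theta_i$ in \eqref{add}. Consider
\begin{gather*}
 \dot y_1=v_1,\qquad \dot y_2=y_1+1+v_2,\qquad \dot y_2^-=y_1-1+v_3,\\
 \dot\mu=1+v_4,\qquad \dot\mu^-=-1+v_5,\\
 \dot{\hat z}=f_z(\mu,y)-\sum_{i=1}^kf_i(\mu,y)+1+v_6,\qquad \dot\theta_i=f_i(\mu,y)+1+v_{6+i}.
\end{gather*}
Initially $\mu=\mu^-=\bar\mu\in[0,1]$, and the other variables vanish.

Put $d_j=\int_0^1(1-v_j)\,dt$ for $j=3,5$, and $d_j=\int_0^1(1+v_j)\,dt$ for the other $j\ge2$. These numbers are nonnegative; call their sum $e$. Let $\bar x\in R$ be the endpoint of \eqref{add} with input $v_1$ and parameter $\bar\mu$. At all times, $y_2$ and $\mu$ differ from their values along that solution by at most $d_2$ and $d_4$. Hence, at time $1$,
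\[
 \Bigl|\hat z+\sum_i\theta_i-\bar z-\sum_{j\ge6}d_j\Bigr|\le C_3(d_2+d_4),\qquad
 y_2-y_2^-+\mu-\mu^-=\sum_{j=2}^5d_j,
\]
for some constant $C_3$. Define the linear maps
\begin{align*}
 Z(x)&=\hat z+\sum_i\theta_i+(C_3+1)(y_2-y_2^-+\mu-\mu^-),\\
 \Lambda(x)&=\Bigl(y_1,\,y_2,\,\mu,\,\hat z+\sum_i\theta_i,\,\theta\Bigr).
\end{align*}
The endpoint $x\in R'$ then satisfies
\begin{equation}\label{comp}
 Z(x)\ge\bar z+e,\qquad \|\Lambda(x)-\bar x\|\le Ce,\qquad \mu^-\le\bar\mu .
\end{equation}

Take $\zeta$ from Lemma~\ref{digits}, with a sufficiently large constant $A$. Let $\ell=Z-\zeta\mu^-$, and let $\lambda\ge2$ bound its Lipschitz constant for all $\zeta\le1$. Put $\tau=-2\zeta\nu$ and $\epsilon=\zeta\nu/\lambda$.

If $\ell(x)\le-\zeta\nu$, then \eqref{comp} gives $\bar z+e\le\zeta(\bar\mu-\nu)$. So $\bar x\in X_\nu$ and $e\le\zeta$, and we give $x$ the label of $\bar x$. If two such points are within $3\epsilon$, then the corresponding points of $R$ are within $A\zeta$, by \eqref{comp}. Their labels therefore agree. In particular, the label does not depend on the solution used to reach $x$.

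Finally, take $\bar\mu=3\nu$ and $e=0$, and let $v_1$ be an exact input followed by zero. This gives at least $c\,\nu^{-kL}$ labels on points where $\ell=-3\zeta\nu$. Lemma~\ref{label} yields \eqref{expo} for $R'$, and we take $D$ large.
\end{proof}

\subsection{A single initial point}

\begin{theorem}\label{point}
For every $n\ge6$ and $\delta>0$, there is a polynomial system \eqref{sys} in $\R^n$, with two inputs and a single initial point, whose time-one reachable set $R'$ satisfies
\[
 \beta(R',\epsilon)\ge c\,\epsilon^{-(n-5-\delta)},\qquad \vol\bigl((R'+\epsilon\B)\setminus R'\bigr)\ge c\,\epsilon^\delta
\]
for all sufficiently small $\epsilon>0$.
\end{theorem}

\begin{proof}
Let $k=n-5$, and choose $K$ and $L$ by \eqref{choice}. Keep the equations for $y$ and $\vartheta$ in \eqref{model}, and use $\vartheta$ itself as a state variable. Add a variable $\chi$ and an input $v_2$, and set
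\[
 \dot\chi=-(1+v_2),\qquad\dot\mu=\chi^{2K},\qquad
 \dot z=\Pi+\chi^2(y_1^2+y_2^2)+2y_1y_2-2\chi(1+v_2).
\]
Initially $\chi=z=1$, $\mu=-1/(4K+2)$, $y=0$ and $\vartheta=0$. Then $\chi$ is nonincreasing, $|\chi|\le1$ and $|\mu|\le1$ on $[0,1]$, and
\[
 z(1)=\int_0^1\bigl(\Pi+\chi^2(y_1^2+y_2^2)\bigr)dt+y_2(1)^2+\chi(1)^2\ge0 .
\]

\emph{Exact inputs.} Let $0<\mu_*\le1/8$. With $v=0$, hold $\chi=1$ for time $\mu_*$, and then lower $\chi$ to $0$ at full speed. By time $5/8$ we reach the state in which $\mu=\mu_*$ and all other variables vanish. From then on, $v_2=-1$ reproduces \eqref{model}. So the exact inputs for $\M^+_{\mu_*}$ can be completed by time $7/8$.

\emph{The error estimate.} Suppose that $z(1)\le\zeta<1$ and $\mu(1)>0$. Then $|\chi(1)|\le\zeta^{1/2}$, so there is a first time $t_1$ at which $\chi=\zeta^{1/8}$. On $[t_1,1]$ we have $|\chi|\le\zeta^{1/8}$, and hence $|\mu(t)-\mu(1)|\le\zeta^{K/4}$.

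We also have $\int_0^{t_1}(y_1^2+y_2^2)\,dt\le\zeta^{3/4}$. Since $y$ is $1$-Lipschitz and $y(0)=0$, this gives $\|y\|\le C\zeta^{1/4}$ on $[0,t_1]$. Recall that $u^2w^2$ divides $\Pi$ and $u^{K+1}$ divides $\phi$. So on $[0,t_1]$ we have $\Pi\le C\zeta$ and $\|\phi\|\le C\zeta^{K/4}$, whichever value in $[-1,1]$ is substituted for $\mu$.

Compare with the solution of \eqref{model} that has the same input $v$ and the constant parameter $\mu(1)$, and mark its quantities with a bar. The function $y$ is the same for both solutions, and the preceding estimates give
\[
 \bar Q(1)\le C\zeta,\qquad u(1)\le\zeta^{1/2},\qquad\|\vartheta(1)-\bar\vartheta(1)\|\le C\zeta^{K/4}.
\]
Apply Theorem~\ref{rigid} to the comparison solution. After changing $c_1$ and $C_1$, we find that \eqref{err} holds at every point of $R'$ with $\mu>0$ and $z\le\zeta$, whenever $0<\zeta\le c_1\mu^\kappa$. The proofs of Lemma~\ref{digits} and Theorem~\ref{pieces} now apply with $\Psi=0$, and give the first assertion.

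\emph{Volume.} We repeat the proof of Theorem~\ref{volume}, including $\chi$ in the base point. Take $\mu_*\in[\nu,2\nu]$, and use the same input $v$ on $[7/8,1]$. In addition, lower $\chi$ at full speed from $0$ to a prescribed $\chi_1\in[-\rho^2,0]$ during the last $|\chi_1|/2$ units of time. For small $\epsilon$ this happens after the small loop has ended.

The final value of $\mu$ is $\mu_*+|\chi_1|^{2K+1}/(4K+2)$, and still $z\le C\rho^4$. For fixed $\chi_1$, the final $\mu$ ranges over an interval of length $\nu$. The rectangle of values of $y$, the interval of values of $z$ and the estimate in each fibre have the same sizes as before. Integration over $\chi_1$ contributes a further factor $\rho^2$. The exponent of $\epsilon$ becomes
\[
 \frac{35}{2K}+\frac{\frac92\kappa+3+k\alpha}{\alpha+L},
\]
which is at most $\delta$ for large $D$.
\end{proof}

\subsection{Generic systems}

Consider a single-input system
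\begin{equation}\label{gen}
 \dot x=f(x)+g(x)v,\qquad|v|\le1,\qquad x(0)=x_0\in\R^n .
\end{equation}
We regard vector fields as differential operators, and put
\[
 X=f+g,\qquad G_j=-\frac1{j!}\operatorname{ad}_X^jg .
\]
A word $J=(j_1,\dots,j_h)$ of nonnegative integers has weight $|J|=\sum_i(j_i+1)$. We write $G_J=G_{j_1}\cdots G_{j_h}$, and $Jj$ for the word $J$ with $j$ appended. There are $2^r-1$ nonempty words of weight at most $r$.

\begin{theorem}\label{generic}
Let $D\ge2$ be an integer and $r=88D+83$. If
\begin{itemize}
\item $f$ and $g$ are $C^\infty$ near $x_0$, and
\item the vectors $(G_J\,\mathrm{id})(x_0)$, for $1\le|J|\le r$, are linearly independent,
\end{itemize}
then there is $T_0>0$ such that for each $0<T\le T_0$ and all sufficiently small $\epsilon>0$,
\[
 \beta\bigl(R(\{x_0\},T),\epsilon\bigr)\ \ge\ c\,\epsilon^{-D(D-1)/(176D+164)},
\]
where $c>0$ depends on the system. Moreover, if $n\ge2^r$, the second hypothesis holds for all $(r-1)$-jets of $(f,g)$ at $x_0$ outside a proper algebraic subset.
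\end{theorem}

For large $n$, choosing the largest $D$ with $2^r\le n$ gives an exponent of order $\log n$.

\begin{proof}
Put $\omega=1-v\in[0,2]$. Define $I_\emptyset=1$ and
\[
 I_{Jj}(t)=\int_0^tI_J(t')\,t'^{\,j}\,\omega(t')\,dt',\qquad \Omega_j=\int_0^Tt^j\omega(t)\,dt .
\]
Note that $\Omega_{r-1}=I_{(r-1)}(T)$ belongs to a word of weight $r$, and that $\Omega_r\le T\,\Omega_{r-1}$.

\emph{Step 1: expansion of the endpoint.} Let $\Phi_t$ be the flow of $X$, and write $x(t)=\Phi_t(\xi(t))$. Then $\dot\xi=\omega(t)\,G(t,\xi)$, where $G(t,\cdot)=-\Phi_t^*g$ has Taylor series $\sum_jt^jG_j$. We claim that for every smooth function $\varphi$, every integer $r'\ge0$ and small $t$,
\begin{equation}\label{chron}
 \Bigl|\varphi(\xi(t))-\sum_{|J|\le r'}I_J(t)\,(G_J\varphi)(x_0)\Bigr|\le C\int_0^tt'^{\,r'}\omega(t')\,dt',
\end{equation}
where $C$ depends on $\varphi$ only through bounds on finitely many derivatives.

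To see this, start from
\[
 \varphi(\xi(t))=\varphi(x_0)+\int_0^t\omega(t')\,\bigl(G(t',\cdot)\varphi\bigr)(\xi(t'))\,dt'.
\]
This gives the case $r'=0$. For $r'>0$, write $G(t',\cdot)\varphi=\sum_{j<r'}t'^{\,j}G_j\varphi+O(t'^{\,r'})$, and apply the claim of order $r'-1-j$ to $G_j\varphi$. Its remainder is $O(t'^{\,r'-j})$, so \eqref{chron} follows by induction.

Apply \eqref{chron} with $r'=r$ and $t=T$ to the components of $\Phi_T$. The vectors $(G_J\Phi_T)(x_0)$, for $1\le|J|\le r$, depend continuously on $T$ and are independent at $T=0$. Hence, for small $T$, there are affine functions $\ell_J$ on $\R^n$, with Lipschitz constants bounded uniformly in $T$, such that for every input
\begin{equation}\label{read}
 |\ell_J(x(T))-I_J(T)|\le C\,\Omega_r\le CT\,\Omega_{r-1},\qquad1\le|J|\le r .
\end{equation}

\emph{Step 2: the model functionals.} Take the system \eqref{model} with $K=10$, $L=1$ and $k=D(D-1)/2$. Then $\alpha=44D+40$ and $r=2\alpha+3$. We drive it with the same input $v$, and treat $\mu\in(0,1]$ as an external parameter.

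Let $\mathcal P_j$ be the linear span of the functionals $t^iI_J(t)$ with $i+|J|\le j$. The shuffle product formula for iterated integrals gives $\mathcal P_j\mathcal P_{j'}\subset\mathcal P_{j+j'}$. Integration against $\omega\,dt$ maps $\mathcal P_j$ into $\mathcal P_{j+1}$ by definition. Integration against $dt$ does so too, by integration by parts.

It follows that $y_1\in\mathcal P_1$ and $u,w\in\mathcal P_2$. Consequently $Q+u^2$ and the components of $\vartheta$ belong to $\mathcal P_\alpha$, with coefficients that are polynomials in $\mu$. We now use \eqref{read}, and take $T_0\le1$ small, independently of $\mu$. This gives affine maps $Z:\R^n\to\R$ and $\Xi:\R^n\to\R^k$ such that for every input
\begin{gather}
 \bigl|Z(x(T))-Q(T)-u(T)^2-\Omega_{r-1}\bigr|\le\tfrac12\Omega_{r-1},\label{Zest}\\
 \|\Xi(x(T))-\vartheta(T)\|\le\tfrac12\Omega_{r-1}.\label{Xiest}
\end{gather}
Their Lipschitz constants are bounded by some $\lambda$ that does not depend on $\mu$.

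\emph{Step 3: labels.} Let $\mu$ be small, and put
\[
 \zeta=\sigma(\mu)/6=\gamma\mu^{\alpha+1}/12,\qquad\epsilon=\zeta/(3\lambda),\qquad\tau=2\zeta/3 .
\]
Suppose that $Z(x(T))\le\tau+\lambda\epsilon=\zeta$. By \eqref{Zest}, we have $Q(T)+u(T)^2\le\zeta$ and $\Omega_{r-1}\le2\zeta$. Theorem~\ref{rigid}, \eqref{small} with $\nu=\mu$, and \eqref{Xiest} give an array $m\in\M_\mu$ with
\[
 \|\Xi(x(T))-\Theta_\mu(m)\|\le2\zeta .
\]
We use $m$ as the label of $x(T)$. If two such points are within $3\epsilon$, their labels satisfy $\|\Theta_\mu(m)-\Theta_\mu(m')\|\le5\zeta<\sigma(\mu)$, and so they agree.

Now take any integer array $m$ with entries in $[0,\mu^{-1/2}]$. Its exact input has duration at most $C\mu^{1/2}$, which is less than $T$ for small $\mu$. Continue it by $v\equiv1$, so that $\omega=0$ afterwards. By Lemma~\ref{exact},
\[
 Q(T)=u(T)=0,\qquad\vartheta(T)=\Theta_\mu(m),\qquad\Omega_{r-1}\le C\mu^{r/2}=C\mu^{\alpha+3/2}.
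\]
For small $\mu$, the endpoint therefore has label $m$ and satisfies $Z\le\zeta/3=\tau-\lambda\epsilon$. Lemma~\ref{label} gives
\[
 \beta\bigl(R(\{x_0\},T),\epsilon\bigr)\ \ge\ \mu^{-k/2}=c\,\epsilon^{-k/(2\alpha+2)},
\]
which is the stated bound.

\emph{Step 4: genericity.} The vectors $(G_J\,\mathrm{id})(x_0)$ are polynomial functions of the $(r-1)$-jet of $(f,g)$. So it suffices to give one example in which they are independent. Take coordinates $x_*$ and $x_J$, for $1\le|J|\le r$, and let any further coordinates be constant. With the convention $x_\emptyset=1$, put
\[
 x_0=0,\qquad X=\frac{\partial}{\partial x_*},\qquad g=-\sum_{|Jj|\le r}x_J\,x_*^j\,\frac{\partial}{\partial x_{Jj}} .
\]
Each $G_j$ is tangent to the hyperplane $x_*=0$, and equals $\sum_Jx_J\,\partial/\partial x_{Jj}$ there. Hence $(G_Jx_{J'})(0)$ is $1$ if $J=J'$ and $0$ otherwise, and the vectors are independent.
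\end{proof}

\section{Concluding Remarks}\label{Disc}

Raising the order of a time-stepping method reduces the number of steps needed for a given accuracy. We have shown that it cannot, in the worst case, make the description of the reachable set small when the number of parameters is bounded. For polynomial systems of unrestricted degree with one additive input and a segment of initial states, the worst-case exponent of $1/\epsilon$ in $N(d+1)^p$ lies between $n-4$ and $n$. For $n\ge5$, the supremum of the box dimensions of the boundaries of their reachable sets is exactly $n$. A method based on polynomial models can escape the lower bound only by letting the number of parameters grow, or by storing its pieces and coefficients sparsely or implicitly.

Several questions remain. We have not determined the exact exponent between $n-4$ and $n$, nor the best exponent for vector fields of a fixed degree. The logarithmic exponent for generic systems may be far from the truth. Our results concern box dimension, and do not decide whether the Hausdorff dimension of the boundary can exceed $n-1$. Finally, the construction needs five state variables, and we do not know whether the boundary can have box dimension above $n-1$ when $n\le4$.

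\end{document}
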